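\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\one}{\mathbf{1}}

\title{Large Deviations of Jump-Markov Processes on Adaptive Networks:\\ a Necessary and Sufficient Condition for Generic Positive Rates}
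\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider finite-state jump processes on a dense adaptive network, with deterministic initial conditions and a fixed time horizon. Each node flips at a rate that is a Lipschitz function of its local mean field, and each edge flips at a rate set by its two endpoints. Suppose that every node rate is either strictly positive or identically zero. We prove that, if the initial networks converge in cut norm, then the empirical measure of the node trajectories satisfies a Large Deviation Principle at speed $n$, with a rate function given by a relative entropy. Under a separation condition on the node rates we prove the converse: a Large Deviation Principle holds only if the initial networks converge in cut norm, and the rate function determines their limit. The separation condition holds for an open dense set of positive $C^1$ rates, for the SIS model with external infection, and for the noisy voter model. The edge rates are arbitrary. The upper bound needs no positivity, and it gives an explicit exponent in the kinetic limit theorem of MacLaurin.
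\end{abstract}

In an adaptive network the nodes and the edges both carry states, and each drives the evolution of the other. MacLaurin \cite{Mac} studied a mean-field jump-Markov model of this type, motivated by neuroscience, epidemiology and sociology. The main theorem of that paper \cite[Theorem 1.4]{Mac} states that the empirical measure $\hat\mu^n$ of the node trajectories concentrates about the solution $\mu$ of a delayed self-consistent equation, in the sense that
\begin{equation}\label{eq:source}
\limsup_{n\to\infty} n^{-1}\log\PP\big(d_W(\hat\mu^n,\mu)\ge\epsilon\big)<0\qquad\text{for all }\epsilon>0 .
\end{equation}
For positive node rates we replace \eqref{eq:source} with a full Large Deviation Principle (LDP). For generic positive rates we find exactly which initial conditions admit one: the initial networks must converge in cut norm. Some condition beyond those of \cite{Mac} is needed even for \eqref{eq:source}, since the weak convergence of the initial data assumed there does not ensure that $\hat\mu^n$ has a limit (Remark \ref{rem:examples}).

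Bayraktar and Wu \cite{BW} proved a law of large numbers and central limit theorems for this model, with i.i.d.\ initial data and node rates that are linear in the mean field. Laws of large numbers for related co-evolving systems are in \cite{AHR,AM,BBHM,FZ,Zhou}. Among these, Zhou \cite{Zhou} treats diffusions with adaptive weights under a mode of convergence of the same type as ours. Large deviations at speed $n$ for diffusions on static random graphs were obtained in \cite{CDG,OR}. Chaintron and Diez \cite{CD} cover adaptive weights, for systems with additive noise and under continuity assumptions on the network. The papers \cite{BHM,DM} concern deviations of the graph itself, which occur at speed $n^2$. These works give sufficient conditions for an LDP, and we know of no earlier result showing that a dynamical LDP forces the underlying graphs to converge.

The closest precedent for that implication is static. Convergence of dense graphs is equivalent to convergence of all their microcanonical ground state energies \cite{BCLSV}, and to an LDP for the edge densities between the classes of a random colouring \cite{BCCZ}; see \cite{Zucal} for graphs with decorated edges. Those criteria range over all spin models, or observe the edges directly. Here a single dynamics is fixed, and only the nodes are observed. The new step is to design rare trajectories whose cost reveals a family of ground state energies of the initial network. We then linearize these energies and finish with an $L^2$ overlay argument of the kind used in \cite{BCLSV} and \cite[Chapter 12]{Lov}. The proof of sufficiency follows the change-of-measure method for mean-field systems, as in \cite{DPH}.

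\subsection{Notation}

Write $I_n=\{1,\dots,n\}$. The sets $\Gamma$ and $\Gamma_E$ of node states and edge states are finite, $(\cE,d_\cE)$ is a compact metric space, and $T>0$ is fixed. The total variation norm is $\|\cdot\|$; on a finite set it is the $\ell^1$ norm. Relative entropy is $\cR(\cdot\|\cdot)$, and $\cY=\cP(\Gamma_E\times\Gamma)$.

Let $\cD$ consist of the right-continuous paths $z:[0,T]\to\Gamma$ that have a finite number $N(z)$ of jumps, none of them at $T$. It is a Polish space in the Skorohod topology. In this topology $z^n\to z$ if $z^n$ eventually visits the same sequence of states as $z$ and the jump times converge. Let $d_T(z,y)=\int_0^T\one\{z_t\ne y_t\}dt$, and let $d_W$ be the Wasserstein distance on $\cP(\cE\times\cD)$ with cost $d_\cE+d_T$. Unless $d_W$ is mentioned, spaces of probability measures carry the weak topology. On $\cP(\cE\times\cD)$ this is finer than the topology of $d_W$.

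Random variables $X_n$ satisfy an LDP with rate function $\cI$ if $\cI\ge0$ is lower semicontinuous and, for all closed $F$ and open $O$,
\begin{align}
\limsup_{n\to\infty} n^{-1}\log\PP(X_n\in F)&\le-\inf_F\cI,\label{eq:upper}\\
\liminf_{n\to\infty} n^{-1}\log\PP(X_n\in O)&\ge-\inf_O\cI.\label{eq:lower}
\end{align}
The rate function is good if its level sets are compact.

\section{Model Outline}

Node $j\in I_n$ has a position $\theta^j_n\in\cE$ and a state $\sigma^j_t\in\Gamma$. The pair $(j,k)$ carries an edge variable $J^{jk}_t\in\Gamma_E$. The positions and the initial values are deterministic and may depend on $n$. The local mean field $G^j_t\in\cY$ and the empirical measure are
\[
G^j_t(a,\zeta)=n^{-1}\sum_{k\in I_n}\one\{J^{jk}_t=a,\ \sigma^k_t=\zeta\},\qquad
\hat\mu^n=n^{-1}\sum_{j\in I_n}\delta_{(\theta^j_n,\sigma^j)}\in\cP(\cE\times\cD).
\]
The system is a continuous-time Markov chain. Node $j$ flips from $\alpha$ to $\beta\neq\alpha$ at rate $f_{\alpha\mapsto\beta}(G^j_t)\ge0$. The edge $(j,k)$ flips from $a$ to $b\ne a$ at rate $l_{a\mapsto b}(\sigma^j_t,\sigma^k_t)\ge0$. The following hypothesis, taken from \cite{Mac}, is in force throughout.

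\begin{hypothesis}\label{hyp:basic}
There is $L<\infty$ such that $\sum_{\beta\ne\alpha}|f_{\alpha\mapsto\beta}(g)-f_{\alpha\mapsto\beta}(\tilde g)|\le L\|g-\tilde g\|$ for all $\alpha\in\Gamma$ and $g,\tilde g\in\cY$. Either (\textbf{A}) $J^{jk}$ and $J^{kj}$ are the same variable and each $l_{a\mapsto b}$ is symmetric, or (\textbf{B}) the $n^2$ edge variables are distinct. Distinct variables never flip simultaneously.
\end{hypothesis}

A \emph{kernel} is a pair $\bW=(x,W)$ of measurable maps
\[
x=(\theta,\sigma_0):[0,1]\to\cE\times\Gamma,\qquad W=(W_c)_{c\in\Gamma_E}:[0,1]^2\to\cP(\Gamma_E).
\]
We call $x(u)$ the label of $u$, and give $\cE\times\Gamma$ the metric $d((\theta,\alpha),(\eta,\beta))=d_\cE(\theta,\eta)+\one\{\alpha\ne\beta\}$. Put $U^j_n=((j-1)/n,j/n]$. The initial network defines a kernel by $x^n=(\theta^j_n,\sigma^j_0)$ on $U^j_n$ and $W^n=\delta_{J_0^{jk}}$ on $U^j_n\times U^k_n$. The cut norm is
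\[
\|W\|_\square=\sum_{c\in\Gamma_E}\sup_{A,B\subseteq[0,1]}\Big|\int_{A\times B}W_c\Big| .
\]

\begin{hypothesis}[Cut convergence]\label{hyp:cut}
There is a kernel $\bW=(x,W)$ such that, after a suitable renumbering of the nodes for each $n$,
\begin{equation}\label{eq:cut}
\lim_{n\to\infty}\Big\{\int_0^1 d\big(x^n(u),x(u)\big)du+\|W^n-W\|_\square\Big\}=0 .
\end{equation}
\end{hypothesis}

We then say that the initial networks converge to $\bW$. For undirected graphs with constant labels, this is the same as convergence of all subgraph densities \cite[Chapter 11]{Lov}. Renumbering does not change $\hat\mu^n$.

Given two kernels, let $\cC(\bW,\bW')$ be the set of $\pi\in\cP([0,1]^2)$ with uniform marginals such that $x(u)=x'(u')$ for $\pi$-almost every $(u,u')$. The kernels are \emph{equivalent} if
\begin{equation}\label{eq:equiv}
\inf_{\pi\in\cC(\bW,\bW')}\iint\|W(u,v)-W'(u',v')\|\,\pi(du,du')\,\pi(dv,dv')=0 .
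\end{equation}

We also use two hypotheses on the node rates. A transition $\alpha\mapsto\beta$ is \emph{allowed} if $f_{\alpha\mapsto\beta}$ is not identically zero.

\begin{hypothesis}[Positivity]\label{hyp:pos}
The rate of every allowed transition is strictly positive on $\cY$.
\end{hypothesis}

For a simple directed cycle $\gamma$ of allowed transitions (length two is permitted), put $h_\gamma=\sum_{(\alpha\mapsto\beta)\in\gamma}\log f_{\alpha\mapsto\beta}$. If the allowed rates are positive and $C^1$, then for $\rho\in\cP(\Gamma)$, $\zeta\in\Gamma$ and $\bar w,w\in\cP(\Gamma_E)$ we define
\begin{equation}\label{eq:Theta}
\Theta_{\gamma,\rho,\zeta}(\bar w,w)=h_\gamma(\bar w\otimes\rho)+Dh_\gamma(\bar w\otimes\rho)\big[w\otimes(\delta_\zeta-\rho)\big].
\end{equation}
The second term has mean zero when $\zeta$ has law $\rho$. Hence the family $\Theta$ determines the two terms separately.

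\begin{hypothesis}[Separation]\label{hyp:sep}
Hypothesis \ref{hyp:pos} holds, $|\Gamma|\ge2$, the allowed transitions are irreducible, and the node rates are $C^1$. The functions $\Theta_{\gamma,\rho,\zeta}$ separate the points of $\{(\bar w,w):w\ll\bar w\}$.
\end{hypothesis}

\subsection{Main Results}

The function $\cI_\bW$ in the following statements is defined in \eqref{eq:rate}. Its unique zero $\mu_\bW$ is constructed in Lemma \ref{lem:fixed}.

\begin{theorem}\label{thm:main}
Let the node rates satisfy Hypothesis \ref{hyp:sep}, and let the edge rates be arbitrary. For any sequence of initial networks, the following are equivalent.
\begin{itemize}
\item[(i)] The sequence $\hat\mu^n$ satisfies an LDP in the metric $d_W$, with some rate function.
\item[(ii)] The initial networks converge to a kernel $\bW$, that is, Hypothesis \ref{hyp:cut} holds.
\end{itemize}
In this case the rate function is $\cI_\bW$. Moreover, any two kernels with $\cI_\bW=\cI_{\bW'}$ are equivalent.
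\end{theorem}

The implication from (ii) to (i) holds for more general rates, and in a finer topology.

\begin{theorem}\label{thm:ldp}
Suppose that Hypothesis \ref{hyp:cut} holds. Then $\hat\mu^n$ satisfies the upper bound \eqref{eq:upper} with $\cI=\cI_\bW$, for every weakly closed $F\subseteq\cP(\cE\times\cD)$. If Hypothesis \ref{hyp:pos} also holds, then $\hat\mu^n$ satisfies an LDP with good rate function $\cI_\bW$, both in the weak topology and in $d_W$. The same statements hold along subsequences.
\end{theorem}

In particular we can quantify \eqref{eq:source} whenever it is true. Part (a) below needs no positivity, and its constant does not involve the edge rates.

\begin{corollary}\label{cor:exp}
(a) Suppose that $d_W(\hat\mu^n,\mu)\to0$ in probability for some deterministic $\mu$. Under Hypothesis \ref{hyp:cut} this is the case, with $\mu=\mu_\bW$. Then for every $\epsilon>0$,
\[
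\limsup_{n\to\infty}n^{-1}\log\PP\big(d_W(\hat\mu^n,\mu)\ge\epsilon\big)\le-2T^{-2}e^{-4LT}\epsilon^2 .
\]
(b) Under Hypotheses \ref{hyp:cut} and \ref{hyp:pos}, for all but countably many $\epsilon>0$,
\[
\lim_{n\to\infty}n^{-1}\log\PP\big(d_W(\hat\mu^n,\mu_\bW)\ge\epsilon\big)=-\inf\{\cI_\bW(\mu):d_W(\mu,\mu_\bW)\ge\epsilon\}.
\]
\end{corollary}

Hypothesis \ref{hyp:sep} is generic, however many edge states there are.

\begin{proposition}\label{prop:generic}
Let $|\Gamma|\ge2$, and fix an irreducible set $\mathcal A$ of allowed transitions. The node rates that satisfy Hypothesis \ref{hyp:sep} contain an open dense subset of $C^1(\cY,(0,\infty))^{\mathcal A}$.
\end{proposition}

\begin{remark}
The hypothesis can also be checked by hand. Let $\Gamma=\Gamma_E=\{0,1\}$ and $\kappa,\lambda>0$.

The SIS model with external infection has $f_{0\mapsto1}(g)=\kappa+\lambda g(1,1)$ and $f_{1\mapsto0}=1$. For uniform $\rho$ and $\zeta=1$, the terms of \eqref{eq:Theta} are $\log(\kappa+\lambda\bar w(1)/2)$ and $\lambda w(1)/(2\kappa+\lambda\bar w(1))$.

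The noisy voter model has $f_{0\mapsto1}(g)=\kappa+g(1,1)$ and $f_{1\mapsto0}(g)=\kappa+g(1,0)$. For $\rho=\delta_0$ and $\zeta=1$, the terms are $\log(\kappa^2+\kappa\bar w(1))$ and $w(1)\bar w(1)/(\kappa^2+\kappa\bar w(1))$.

In both models the two terms determine $(\bar w,w)$ when $w\ll\bar w$, so Theorem \ref{thm:main} applies.
\end{remark}

\begin{remark}\label{rem:examples}
Three examples explain the hypotheses. Take $\Gamma=\Gamma_E=\{0,1\}$, $\cE=\mathbb R/\mathbb Z$, $\theta^j_n=j/n$, and $\sigma^j_0=0$ unless stated otherwise.

(a) \emph{Weak convergence of the initial data does not imply \eqref{eq:source}.} For even $n$, let $J^{jk}_0=1$ exactly when $j$ and $k$ are both even. For odd $n$, let $J_0^{jk}=1$ exactly when $j\equiv k \pmod 4$. Hypotheses 1.1--1.3 of \cite{Mac} hold, with constant edge density $1/4$. Take $l\equiv0$, $f_{1\mapsto0}=1$ and $f_{0\mapsto1}(g)=1+4g(\{1\}\times\Gamma)$, so that the nodes are independent. The fraction of nodes that have not flipped by time $t$ tends to $(e^{-t}+e^{-3t})/2$ along even $n$, and to $e^{-2t}$ along odd $n$. Thus $\hat\mu^n$ has two different subsequential limits.

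(b) \emph{The estimate \eqref{eq:source} does not imply an LDP.} Let $J^{jk}_0=1$ exactly when $j+k+n$ is even. The graph consists of two cliques for even $n$, and is complete bipartite for odd $n$. Each subsequence converges to a kernel whose rows all average to $(1/2,1/2)$. For these two kernels, the map $\nu\mapsto Q^\nu$ of Section \ref{sec:rate} preserves product measures and acts on them in the same way. So the two laws $\mu_\bW$ agree, and \eqref{eq:source} holds for all rates. (This insensitivity of the mean-field limit is known; see \cite{DGL}.) However, the triangle density is continuous in the cut norm, and it oscillates between $1/4$ and $0$. By Theorem \ref{thm:main}, there is no LDP for any rates that satisfy Hypothesis \ref{hyp:sep}.

(c) \emph{Positivity cannot be dropped from the LDP.} Take $J_0\equiv1$, $l\equiv0$, $f_{0\mapsto1}(g)=g(1,1)$ and $f_{1\mapsto0}=0$. Start one node in state $1$ for odd $n$, and none for even $n$. Hypothesis \ref{hyp:cut} holds. For even $n$ nothing moves, so a rate function would be infinite except at one point. For odd $n$, comparison with a Yule process of rate $1/2$ shows that half of the nodes flip by time $T/2$ with probability at least $(1-e^{-T/4})^{n/2}$. This contradicts \eqref{eq:upper} for such a rate function. See \cite{AAPR} for more on vanishing rates.

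Finally, the converse in Theorem \ref{thm:main} needs some nondegeneracy, since constant node rates do not see the edges.
\end{remark}

\section{The Large Deviation Principle}\label{sec:rate}

We begin with the rate function. Fix a kernel $\bW$, and let $\bar l=\max_{a,\alpha,\beta}\sum_{b\ne a}l_{a\mapsto b}(\alpha,\beta)$. As in \cite{Mac}, an edge is averaged along the trajectories of its endpoints. For $z,y\in\cD$, let $\Psi_t(z,y)$ be the transition matrix over $[0,t]$ of the chain on $\Gamma_E$ whose rates at time $s$ are $l_{a\mapsto b}(z_s,y_s)$.

Let $\cM$ be the set of $\nu\in\cP([0,1]\times\cD)$ with uniform first marginal. It is a Polish space. For $\nu\in\cM$, define $\psi_t(u,z,\nu)\in\cY$ by
\begin{equation}\label{eq:psi}
\psi_t(u,z,\nu)(a,\zeta)=\int\sum_{c\in\Gamma_E}W_c(u,v)\,\Psi_t(z,y)(c,a)\,\one\{y_t=\zeta\}\,\nu(dv,dy).
\end{equation}
This depends on $z$ only through its restriction to $[0,t)$. Put $\omega_\nu(r)=\sup_s\nu(y\text{ jumps in }[s,s+r])$. The rows of the edge generator have norm at most $2\bar l$, so Duhamel's formula gives
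\begin{equation}\label{eq:modulus}
\|\psi_t(u,z,\nu)-\psi_s(u,\tilde z,\nu)\|\le4\bar l\,d_T(z,\tilde z)+2\bar l\,|t-s|+2\omega_\nu(|t-s|)\one\{t\neq s\}.
\end{equation}

Let $Q^\nu\in\cM$ be the law of $(u,z)$, where $u$ is uniform, $z_0=\sigma_0(u)$, and $z$ flips from $\alpha$ to $\beta$ with intensity $f_{\alpha\mapsto\beta}(\psi_{t-}(u,z,\nu))$. The intensities are bounded and predictable, so $z$ can be built jump by jump, by thinning Poisson measures. Let $\Pi\nu$ be the image of $\nu$ under $(u,z)\mapsto(\theta(u),z)$. We define
\begin{equation}\label{eq:rate}
\cJ(\nu)=\cR(\nu\|Q^\nu),\qquad \cI_\bW(\mu)=\inf\{\cJ(\nu):\nu\in\cM,\ \Pi\nu=\mu\}.
\end{equation}

\begin{lemma}\label{lem:fixed}
There is a unique $\nu^*\in\cM$ with $Q^{\nu^*}=\nu^*$. With $\mu_\bW=\Pi\nu^*$, every $\mu\in\cP(\cE\times\cD)$ satisfies
\[
\cI_\bW(\mu)\ge2T^{-2}e^{-4LT}\,d_W(\mu,\mu_\bW)^2 .
\]
\end{lemma}

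\begin{proof}
Let $\|\cdot\|_t$ be the total variation norm on the $\sigma$-field generated by $u$ and $z|_{[0,t]}$. The integrand in \eqref{eq:psi} is a probability vector, so $\|\psi_t(u,z,\nu)-\psi_t(u,z,\tilde\nu)\|\le\|\nu-\tilde\nu\|_t$. Build $Q^\nu$ and $Q^{\tilde\nu}$ from the same $u$ and the same Poisson measures. While the two paths agree, they separate at rate at most $L\|\nu-\tilde\nu\|_t$. Hence
\[
\|Q^\nu-Q^{\tilde\nu}\|_t\le2L\int_0^t\|\nu-\tilde\nu\|_s\,ds .
\]
An iterate of $\nu\mapsto Q^\nu$ is therefore a contraction in total variation, which gives $\nu^*$. By Pinsker's inequality,
\[
\|\nu-\nu^*\|_t\le\sqrt{2\cJ(\nu)}+2L\int_0^t\|\nu-\nu^*\|_s\,ds,
\]
and Gronwall's inequality gives $\|\nu-\nu^*\|\le e^{2LT}\sqrt{2\cJ(\nu)}$. A maximal coupling of the conditional laws given $u$ shows that $d_W(\Pi\nu,\Pi\nu^*)\le\frac T2\|\nu-\nu^*\|$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:exp}, assuming Theorem \ref{thm:ldp}]
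Under Hypothesis \ref{hyp:cut}, the upper bound and Lemma \ref{lem:fixed} give the estimate in (a) with $\mu=\mu_\bW$. In general, choose a subsequence that attains the $\limsup$. By the compactness statement in Lemma \ref{lem:graph}(a) below, a further subsequence converges to a kernel $\bW$. Along it, $\hat\mu^n$ tends in probability to both $\mu$ and $\mu_\bW$. These therefore coincide, and (a) follows.

For (b), call the infimum $e(\epsilon)$. The upper bound is $-e(\epsilon)$, and the lower bound for the open set $\{\mu:d_W(\mu,\mu_\bW)>\epsilon\}$ is $-e(\epsilon+)$. As $e$ is monotone, these differ for at most countably many $\epsilon$.
\end{proof}

We need a second expression for $\cJ$. Let $P_\alpha$ be the law of the chain on $\Gamma$ that starts at $\alpha$ and makes each allowed transition at rate $1$. Put $P(du,dz)=du\,P_{\sigma_0(u)}(dz)$. For $\delta\in[0,1]$ and a c\`adl\`ag path $g$ in $\cY$, let
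\[
\cL^\delta(z,g)=\sum_{t:\,z_{t-}\ne z_t}\log\big(f_{z_{t-}\mapsto z_t}(g_{t-})+\delta\big)-\int_0^T\sum_\beta\big(f_{z_t\mapsto\beta}(g_t)-1\big)dt ,
\]
where both sums are restricted to allowed transitions. Then $-\infty\le\cL^0\le\cL^\delta\le C(1+N(z))$. Girsanov's formula for point processes \cite[Chapter VI]{Bre} says that
\[
\frac{dQ^\nu}{dP}(u,z)=\exp\cL^0\big(z,\psi(u,z,\nu)\big).
\]
When $\int N\,d\nu<\infty$, put $\Phi^\delta(\nu)=\int\cL^\delta(z,\psi(u,z,\nu))\,\nu(du,dz)$ and $\Phi=\Phi^0$. By monotone convergence, $\Phi^\delta(\nu)\downarrow\Phi(\nu)$ as $\delta\downarrow0$.

\begin{lemma}\label{lem:entropy}
If $\cR(\nu\|P)=\infty$, then $\cJ(\nu)=\infty$. Otherwise $\int N\,d\nu<\infty$, $\omega_\nu(r)\to0$ as $r\to0$, and
\[
\cJ(\nu)=\cR(\nu\|P)-\Phi(\nu).
\]
\end{lemma}

\begin{proof}
The variable $N$ has exponential moments under $P$ and under $Q^\nu$. So if either entropy is finite, then $\int N\,d\nu<\infty$, and the positive part of $\cL^0$ is $\nu$-integrable. If $\nu\ll Q^\nu$, we integrate the identity $\log\frac{d\nu}{dP}=\log\frac{d\nu}{dQ^\nu}+\cL^0$. If $\cR(\nu\|P)<\infty$ but $\nu\not\ll Q^\nu$, then $\nu$ charges $\{\cL^0=-\infty\}$, and both sides are infinite. The claim about $\omega_\nu$ follows from $\nu\ll P$ and $\omega_P(r)\le|\Gamma|r$.
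\end{proof}

\subsection{$n$-dimensional Reference System}

For the rest of this section we assume Hypothesis \ref{hyp:cut}, with the nodes numbered so that \eqref{eq:cut} holds. The index $n$ may run along any subsequence. Define $\hat\nu^n\in\cM$ by
\[
\hat\nu^n(du,dz)=\sum_{j\in I_n}\one\{u\in U^j_n\}\,du\,\delta_{\sigma^j}(dz).
\]
Since the first marginal is fixed, weak convergence in $\cM$ is stable convergence \cite{JM}. That is, if $\nu^n\to\nu$ in $\cM$, then
\begin{equation}\label{eq:stable}
\int\phi\,d\nu^n\to\int\phi\,d\nu\quad\text{for every bounded measurable $\phi(u,z)$ that is continuous in $z$.}
\end{equation}
In particular $\Pi$ is continuous. By \eqref{eq:cut}, the bounded-Lipschitz distance between $\hat\mu^n$ and $\Pi\hat\nu^n$ tends to zero uniformly over all realizations. Consequently, for every open set $O\ni\Pi\nu$ there is a ball $B$ about $\nu$ such that
\begin{equation}\label{eq:transfer}
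\{\hat\nu^n\in B\}\subseteq\{\hat\mu^n\in O\}\quad\text{for all large }n.
\end{equation}

Let $\PP_0$ be the law of the system in which the nodes make each allowed transition at rate $1$, while the edges keep their original rates. Under $\PP_0$ the node paths are independent. Given the node paths, distinct edge variables are independent Markov chains. By Girsanov's formula,
\[
\frac{d\PP}{d\PP_0}=\exp\sum_{j\in I_n}\cL^0(\sigma^j,G^j).
\]
Define the event $\cU_M=\big\{\sum_jN(\sigma^j)\log(1+N(\sigma^j))\le nM\big\}$. Under $\PP_0$ each $N(\sigma^j)$ is dominated by a Poisson variable $Z$ of mean $|\Gamma|T$, and $\EE\exp(\frac12Z\log(1+Z))<\infty$. The Cauchy--Schwarz and Markov inequalities give, for every event $A$,
\begin{equation}\label{eq:crude}
\PP(A)\le e^{Cn}\,\PP_0(A)^{1/2},\qquad\PP_0(\cU_M^c)\le e^{n(C-M/2)}.
\end{equation}

We use the following form of Sanov's theorem \cite[Theorem 3.5]{DG}. Let $x\mapsto K_x$ be a weakly continuous Markov kernel between Polish spaces. Suppose that $n^{-1}\sum_j\delta_{x^n_j}\to\lambda$, and let $Y^n_j\sim K_{x_j^n}$ be independent. Then $n^{-1}\sum_j\delta_{(x_j^n,Y_j^n)}$ satisfies an LDP with a good rate function, equal to $\cR(\cdot\|\lambda\otimes K)$ on measures with first marginal $\lambda$ and infinite elsewhere.

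Apply this with $x^n_j=(j/n,\sigma_0^j)$. Spreading the atom at $j/n$ over $U^j_n$ moves mass by at most $1/n$. So under $\PP_0$, the sequence $\hat\nu^n$ satisfies an LDP in $\cM$ with good rate function $\cR(\cdot\|P)$. It is then exponentially tight under $\PP_0$ \cite[Exercise 4.1.10]{DZ}, and by \eqref{eq:crude} also under $\PP$.

For each $n$-tuple of node paths, let $\Lambda^\delta_n$ be the expectation of $\exp\sum_j\cL^\delta(\sigma^j,G^j)$ over the independent edge chains driven by these paths. Thus $\Lambda^0_n\le\Lambda_n^\delta$, and $\Lambda_n^0$ is the density of $\PP$ with respect to $\PP_0$ on the $\sigma$-field of the node paths. The main estimate of this section is the following.

\begin{lemma}\label{lem:likelihood}
Let $\cR(\nu\|P)<\infty$. Let $\delta\in(0,1]$, or let $\delta=0$ and assume Hypothesis \ref{hyp:pos}. For all $M,\epsilon>0$ there is a ball $B$ about $\nu$ such that, for all large $n$,
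\[
\big|n^{-1}\log\Lambda_n^\delta-\Phi^\delta(\nu)\big|\le\epsilon\quad\text{on }\cU_M\cap\{\hat\nu^n\in B\}.
\]
\end{lemma}

We first deduce Theorem \ref{thm:ldp} from it.

\begin{proof}[Proof of Theorem \ref{thm:ldp}]
Let $B_r$ be the ball of radius $r$ about $\nu\in\cM$. We claim that
\begin{equation}\label{eq:localup}
\lim_{r\to0}\limsup_{n\to\infty}n^{-1}\log\PP(\hat\nu^n\in B_r)\le-\cJ(\nu).
\end{equation}
If $\cR(\nu\|P)=\infty$, this follows from \eqref{eq:crude} and the LDP under $\PP_0$. Otherwise Lemma \ref{lem:likelihood} gives, for small $r$ and large $n$,
\[
\PP(\hat\nu^n\in B_r)\le e^{n(\Phi^\delta(\nu)+\epsilon)}\,\PP_0(\hat\nu^n\in B_r)+\PP(\cU_M^c).
\]
The left side of \eqref{eq:localup} is thus at most $\max\{\Phi^\delta(\nu)+\epsilon-\cR(\nu\|P),\,C-M/4\}$. Let $M\to\infty$ and $\epsilon,\delta\to0$, and use Lemma \ref{lem:entropy}.

Now let $F$ be closed, and let $\mathcal K\subseteq\cM$ be compact. About each $\nu\in\mathcal K$ with $\Pi\nu\in F$, choose a small ball using \eqref{eq:localup}. About every other $\nu\in\mathcal K$, choose a ball using \eqref{eq:transfer} with $O=F^c$. A finite subcover shows that
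\[
\limsup_{n\to\infty} n^{-1}\log\PP(\hat\mu^n\in F,\ \hat\nu^n\in\mathcal K)\le-\inf_F\cI_\bW .
\]
Exponential tightness now gives the upper bound.

Assume Hypothesis \ref{hyp:pos}, and let $\cJ(\nu)<\infty$. For small $r$ and large $n$,
\[
\PP(\hat\nu^n\in B_r)\ge e^{n(\Phi(\nu)-\epsilon)}\big(\PP_0(\hat\nu^n\in B_r)-\PP_0(\cU_M^c)\big).
\]
Taking $M$ large and $\epsilon$ small, we get $\liminf_n n^{-1}\log\PP(\hat\nu^n\in B_r)\ge-\cJ(\nu)$ for every $r>0$. With \eqref{eq:transfer}, this is the lower bound for $\hat\mu^n$.

Matching local bounds and exponential tightness imply that $\cJ$ is a good rate function \cite[Theorem 4.1.11 and Lemma 1.2.18]{DZ}. Since $\Pi$ is continuous, $\cI_\bW$ is good too. An LDP with a good rate function passes to any coarser Hausdorff topology, and so it holds in $d_W$.
\end{proof}

\subsection{Averaging of the Edges}

It remains to prove Lemma \ref{lem:likelihood}. The edges can be averaged out because a macroscopic deviation of the local fields has a cost of order $n^2$.

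\begin{lemma}\label{lem:edges}
Along some subsequence, fix deterministic node paths such that $\hat\nu^n\to\nu$, where $\cR(\nu\|P)<\infty$. Let the edges evolve independently along these paths. For $u\in U^j_n$ write $z^n(u)=\sigma^j$ and $G^n(u)=G^j$, and put
\[
\Delta_n=\int_0^1\sup_{t\le T}\big\|G^n_t(u)-\psi_t(u,z^n(u),\nu)\big\|\,du .
\]
For every $\epsilon>0$ and all large $n$, the probability that $\Delta_n>\epsilon$ is at most $\exp(-n^2\epsilon^2/32)$.
\end{lemma}

\begin{proof}
There are at most $n^2$ independent edge paths, and changing one of them changes $\Delta_n$ by at most $4/n^2$. By the bounded differences inequality \cite{McD}, $\Delta_n$ exceeds its mean by $\epsilon/2$ with probability at most $\exp(-n^2\epsilon^2/32)$. So it suffices to show that $\EE\Delta_n\to0$.

Let $\psi^n$ be defined by \eqref{eq:psi} with $W^n$ in place of $W$. We first show that, for fixed $t$ and $z$,
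\begin{equation}\label{eq:fixedz}
\int_0^1\|\psi^n_t(u,z,\hat\nu^n)-\psi_t(u,z,\nu)\|\,du\to0 .
\end{equation}
Fix $c,a,\zeta$, and let $\phi(y)=\Psi_t(z,y)(c,a)\one\{y_t=\zeta\}$. Put $k^n(v)=\phi(z^n(v))$, and let $k(v)$ be the conditional mean of $\phi$ given $v$ under $\nu$. The function $\phi$ is continuous at every path that does not jump at $t$, and hence $\nu$-almost everywhere. Therefore $k^n\to k$ weakly in $L^2[0,1]$. It follows that $\int W_c(u,v)(k^n-k)(v)\,dv\to0$ for each $u$, and so also in $L^1(du)$. Since $0\le k^n\le1$, we also have
\[
\int_0^1\Big|\int_0^1(W^n_c-W_c)(u,v)k^n(v)\,dv\Big|\,du\le2\|W^n-W\|_\square\to0 .
\]
This proves \eqref{eq:fixedz}.

By tightness, for each $\eta>0$ there is a compact subset of $\cD$ that contains $z^n(u)$ outside a set of $u$ of measure $\eta$, for all $n$. This compact set has a finite $\eta$-net for $d_T$. Both $\psi_t$ and $\psi^n_t$ are $4\bar l$-Lipschitz in $z$. Hence \eqref{eq:fixedz} remains true with $z^n(u)$ in place of $z$. Each coordinate of $G^n_t(u)$ is an average of $n$ independent indicators, and $\EE G_t^n(u)=\psi^n_t(u,z^n(u),\hat\nu^n)$. So for each fixed $t$,
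\begin{equation}\label{eq:fixedt}
\EE\int_0^1\|G^n_t(u)-\psi_t(u,z^n(u),\nu)\|\,du\to0 .
\end{equation}

Finally, divide $[0,T]$ into finitely many closed intervals of length $r$. On each of them, the oscillation of $G^j$ is at most twice the fraction of indices $k$ for which $\sigma^k$ or $J^{jk}$ jumps there. The set of paths that jump in a given closed interval is closed, so the fraction for the nodes has $\limsup$ at most $\omega_\nu(r)$. The fraction for the edges has mean at most $\bar lr$ and variance at most $1/n$. Its maximum over the finitely many intervals therefore has mean at most $\bar lr+o(1)$, uniformly in $j$. Using \eqref{eq:fixedt} at the endpoints, together with \eqref{eq:modulus}, we find that $\limsup_n\EE\Delta_n\le4\bar lr+4\omega_\nu(r)$. Now let $r\to0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:likelihood}]
If the lemma were false, then along a subsequence there would be node paths in $\cU_M$ with $\hat\nu^n\to\nu$ and $|n^{-1}\log\Lambda^\delta_n-\Phi^\delta(\nu)|>\epsilon$. Fix such paths, and let $\ell_n=n^{-1}\sum_j\cL^\delta(\sigma^j,G^j)$.

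For the values of $\delta$ considered, $\log(f_{\alpha\mapsto\beta}+\delta)$ is bounded and Lipschitz for every allowed transition. Thus
\[
|\cL^\delta(z,g)|\le C(1+N(z)),\qquad|\cL^\delta(z,g)-\cL^\delta(z,\tilde g)|\le C(1+N(z))\sup_t\|g_t-\tilde g_t\| .
\]
On $\cU_M$ we have $\int(1+N)\one\{N>K\}\,d\hat\nu^n\le2M/\log(1+K)$ for $K\ge1$. So $|\ell_n|$ is bounded by a constant, and
\[
\Big|\ell_n-\int\cL^\delta\big(z,\psi(u,z,\nu)\big)\,\hat\nu^n(du,dz)\Big|\le C(1+K)\Delta_n+\frac{4CM}{\log(1+K)} .
\]
The integrand is continuous in $z$, by \eqref{eq:modulus} and Lemma \ref{lem:entropy}. So is $\one\{N\le K\}$. By \eqref{eq:stable} and the uniform integrability of $N$, the integral tends to $\Phi^\delta(\nu)$.

Take $K$ large. Lemma \ref{lem:edges} then shows that $|\ell_n-\Phi^\delta(\nu)|>\epsilon/2$ has probability at most $e^{-cn^2}$, for some $c>0$ and all large $n$. Since $\ell_n$ is bounded, $n^{-1}\log\Lambda^\delta_n=n^{-1}\log\EE e^{n\ell_n}$ is eventually within $\epsilon$ of $\Phi^\delta(\nu)$. This is a contradiction.
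\end{proof}

\section{Recovery of the Initial Network}

The main result of this section is the following lemma.

\begin{lemma}\label{lem:rigid}
Assume Hypothesis \ref{hyp:sep}. If $\cI_\bW=\cI_{\bW'}$, then $\bW$ and $\bW'$ are equivalent.
\end{lemma}

To pass from it to Theorem \ref{thm:main} we need two facts about kernels. For simple graphs they are standard \cite{FK,LS,Lov}. We include the arguments because our networks are labelled, coloured and possibly directed.

\begin{lemma}\label{lem:graph}
(a) Every sequence of initial networks has a subsequence that converges to a kernel.

(b) If a sequence converges to $\bW'$, and $\bW$ is equivalent to $\bW'$, then the sequence also converges to $\bW$.
\end{lemma}

\begin{proof}
(a) Take a partition of $I_n$, and suppose that $W^n$ is not within $\epsilon$ of its block average in cut norm. Then some colour $c$ and some sets $A,B\subseteq I_n$ exhibit a discrepancy of at least $\epsilon/|\Gamma_E|$. Refining by $A$ and $B$ raises the squared $L^2$ norm of the block average by at least $\epsilon^2/|\Gamma_E|^2$. This squared norm never exceeds $1$, so the number of such refinements is bounded independently of $n$.

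We thus obtain nested partitions of $I_n$, indexed by $r\ge1$, with the following properties. At level $r$ the labels in each class are within $1/r$ of each other, and the block average $W^n_r$ satisfies $\|W^n-W^n_r\|_\square\le1/r$. Allowing empty classes, each class at level $r$ splits into a number of classes that depends only on $r$. Number the nodes lexicographically, so that all classes are intervals.

Pass to a diagonal subsequence along which, at every level, the relative class sizes, the block averages and one chosen label from each class converge. The limits define step functions $(x_r,W_r)$, and $W_r^n\to W_r$ in $L^1$. The sequence $(W_r)$ is a bounded martingale, and $d(x_r,x_{r'})\le1/r$ almost everywhere for $r'>r$. So $(x_r,W_r)$ converges in $L^1$ to a kernel $(x,W)$. The triangle inequality gives \eqref{eq:cut}.

(b) Choose $\pi\in\cC(\bW,\bW')$ for which the integral in \eqref{eq:equiv} is below $\epsilon$. Take a typical i.i.d.\ sample $(u_j,u'_j)_{j\ge1}$ from $\pi$. For each $n$, consider the permutation of $I_n$ that sends the rank of $u_j$ to the rank of $u_j'$ among the first $n$ points. Let $S_n$ permute the intervals $U^j_n$ accordingly. By the Glivenko--Cantelli theorem, the law of $(u,S_nu)$ tends weakly to $\pi$.

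Approximate $x,x',W,W'$ in $L^1$ by step functions on intervals and rectangles. Since all marginals are uniform, we get
\[
\int d\big(x(u),x'(S_nu)\big)du\to0,\qquad\limsup_{n\to\infty}\iint\|W(u,v)-W'(S_nu,S_nv)\|\,du\,dv\le\epsilon .
\]
Now compose a numbering that realizes the convergence to $\bW'$ with $S_n$. The expression in \eqref{eq:cut} for $\bW$ then has $\limsup$ at most $\epsilon$. As $\epsilon$ is arbitrary, its minimum over all numberings tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, assuming Lemma \ref{lem:rigid}]
Theorem \ref{thm:ldp} shows that (ii) implies (i), with rate function $\cI_\bW$. Conversely, suppose that (i) holds with rate function $\cI$. If a subsequence converges to a kernel $\bW$, then along it $\hat\mu^n$ satisfies an LDP with both $\cI$ and $\cI_\bW$. Rate functions on a metric space are unique \cite[Lemma 4.1.4]{DZ}, so $\cI_\bW=\cI$. By Lemma \ref{lem:rigid}, all subsequential limits are equivalent. Fix one of them. By Lemma \ref{lem:graph}, every subsequence has a further subsequence that converges to it. This proves (ii).
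\end{proof}

\subsection{Coupling of Kernels}

We now prove Lemma \ref{lem:rigid}. Objects built from $\bW'$ carry a prime, and we write $\cC=\cC(\bW,\bW')$. For $q\ge1$, divide $[0,1]$ into $q$ equal intervals, called classes. Let $p(u)\in I_q$ be the class of $u$.

A \emph{test} is a finite list $(\gamma_i,\xi_i,\lambda_i)_{i\le k}$, where $\gamma_i$ is a cycle, $\xi_i:I_q\to\Gamma$, and $\lambda_i:I_q\to[0,\infty)$. For $\pi\in\cC$ and $\xi:I_q\to\Gamma$, define $g^\pi_\xi(u')\in\cY$ and the energy of the test by
\begin{align*}
g^\pi_\xi(u')(c,\zeta)&=\int W'_c(u',v')\,\one\{\xi(p(v))=\zeta\}\,\pi(dv,dv'),\\
E'(\pi)&=\sum_{i\le k}\int\lambda_i(p(u))\,h_{\gamma_i}\big(g^\pi_{\xi_i}(u')\big)\,\pi(du,du').
\end{align*}
Let $E$ be the same quantity with $\bW$ in place of $\bW'$ and with the diagonal coupling $u'=u$.

The next lemma shows that the rate function controls these energies. The idea is to let the nodes display the pattern $\xi_i$, while each node briefly runs many times around $\gamma_i$. The likelihood of these loops measures $h_{\gamma_i}$ at the local field of the node. All of this happens before the edges have had time to move.

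\begin{lemma}\label{lem:test}
Assume Hypothesis \ref{hyp:sep}, and let $\cI_\bW=\cI_{\bW'}$. Then $\cC$ is not empty, and every test satisfies $\sup_{\pi\in\cC}E'(\pi)\ge E$.
\end{lemma}

\begin{proof}
Let $M$ be a large integer. Constants $C$ may depend on the test, but not on $M$. Divide $(0,T/M)$ into $2k$ equal intervals, and call the $(2i)$-th one slot $i$. For $p\in I_q$ and $\alpha\in\Gamma$, define a random path that starts at $\alpha$, as follows.
\begin{itemize}
\item In interval $2i-1$ it follows a fixed shortest allowed route to $\xi_i(p)$.
\item Slot $i$ is cut into $M$ equal parts, and one part is chosen uniformly. Within that part the path follows a fixed shortest route to $\gamma_i$, goes $\lfloor M\lambda_i(p)\rfloor$ times around $\gamma_i$, and returns to $\xi_i(p)$ by a fixed shortest route.
\end{itemize}
In each case the jump times are uniform order statistics in the interval concerned, and there are no other jumps. At most $3k|\Gamma|$ jumps lie outside the loops. At any given time in slot $i$, the state differs from $\xi_i(p)$ with probability at most $1/M$.

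The sequence of states is deterministic, and the jump times have a bounded density. So the law of the path has a bounded density with respect to $P_\alpha$. We write this density as $\varphi_p(z)$, since $z$ determines $\alpha=z_0$. Put
\[
\nu(du,dz)=\varphi_{p(u)}(z)\,P(du,dz),\qquad\mu=\Pi\nu .
\]
By Lemma \ref{lem:entropy}, $\cI_{\bW'}(\mu)=\cI_\bW(\mu)\le\cR(\nu\|P)-\Phi(\nu)<\infty$. So there is $\nu'\in\cM$ with $\Pi'\nu'=\mu$, $\cR(\nu'\|P')<\infty$ and
\begin{equation}\label{eq:nearmin}
\cR(\nu'\|P')-\Phi'(\nu')\le\cR(\nu\|P)-\Phi(\nu)+1 .
\end{equation}
Draw $(\theta,z)$ from $\mu$, and then draw $u$ and $u'$ from their conditional laws under $\nu$ and $\nu'$. Then $(u,z)\sim\nu$ and $(u',z)\sim\nu'$. Also $x(u)=(\theta,z_0)=x'(u')$ almost surely, because $\nu\ll P$ and $\nu'\ll P'$. So the law $\pi$ of $(u,u')$ lies in $\cC$.

\emph{The entropies nearly cancel.} Since $x$ and $x'$ have the same law, $\Pi P=\Pi'P'$. Relative entropy decreases under measurable maps, so $\cR(\nu'\|P')\ge\cR(\mu\|\Pi P)$. Let $\kappa_p(x)$ be the conditional probability that $p(u)=p$, given $x(u)=x$. The density of $\mu$ with respect to $\Pi P$ is $\sum_p\kappa_p(\theta,z_0)\varphi_p(z)$. Keeping one term of this sum, we get
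\[
\cR(\mu\|\Pi P)\ge\int\log\big(\kappa_{p(u)}(x(u))\,\varphi_{p(u)}(z)\big)\,\nu(du,dz)\ge\cR(\nu\|P)-\log q ,
\]
because a law on $I_q$ has Shannon entropy at most $\log q$. With \eqref{eq:nearmin} this yields
\begin{equation}\label{eq:Phicompare}
\Phi'(\nu')\ge\Phi(\nu)-1-\log q .
\end{equation}

\emph{The loops dominate $\Phi$.} Let $t$ lie in slot $i$. Write $\psi'_t(u',z,\nu')$ as an integral over a copy $(v,v',y)$ of the triple $(u,u',z)$. The rows of $\Psi_t$ are within $2\bar lT/M$ of those of the identity matrix. Moreover $y_t=\xi_i(p(v))$ with probability at least $1-1/M$. Hence, for all $u'$ and $z$,
\[
\|\psi'_t(u',z,\nu')-g^\pi_{\xi_i}(u')\|\le(2\bar lT+2)/M .
\]
The logarithms of the allowed rates are bounded and Lipschitz. So the loops in slot $i$ contribute $M\lambda_i(p(u))\,h_{\gamma_i}(g^\pi_{\xi_i}(u'))$ to $\cL^0(z,\psi'(u',z,\nu'))$, up to an error of at most $C$. The other jumps and the time integral contribute at most $C$ in absolute value. Thus $|\Phi'(\nu')-ME'(\pi)|\le C$, and in the same way $|\Phi(\nu)-ME|\le C$. By \eqref{eq:Phicompare}, $E'(\pi)\ge E-C/M$. Now let $M\to\infty$.
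\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rigid}]
We apply Lemma \ref{lem:test} with random patterns, for which the energy can be linearized.

\emph{Step 1: linearization.} Fix a cycle $\gamma$ and $\rho\in\cP(\Gamma)$, and write $h=h_\gamma$. Let $\bar W(u)=\int W(u,v)\,dv$, and put
\[
b(u)=h(\bar W(u)\otimes\rho),\qquad A(u,v,\zeta)=Dh(\bar W(u)\otimes\rho)\big[W(u,v)\otimes(\delta_\zeta-\rho)\big].
\]
Then $F:=b+A$ equals $\Theta_{\gamma,\rho,\zeta}(\bar W(u),W(u,v))$, and $\sum_\zeta\rho(\zeta)A(u,v,\zeta)=0$. For $\pi\in\cC$ define
\[
\langle F,F'\rangle_\pi=\iint\sum_\zeta\rho(\zeta)F(u,v,\zeta)F'(u',v',\zeta)\,\pi(du,du')\pi(dv,dv')=\langle b,b'\rangle_\pi+\langle A,A'\rangle_\pi .
\]
The corresponding norms $\|F\|_2$ and $\|F'\|_2$ do not depend on $\pi$.

Let $\xi(1),\dots,\xi(q)$ be independent with law $\rho$, and write $\EE_\xi$ for their expectation. Put
\[
W^\pi(u',r)=q\int W'(u',v')\one\{p(v)=r\}\,\pi(dv,dv')\in\cP(\Gamma_E),\qquad r\in I_q,
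\]
and define $A^\pi(u',r,\zeta)$ from $A'$ in the same way. The average of $W^\pi(u',r)$ over $r$ is $\bar W'(u')$. Therefore
\[
Y:=g^\pi_\xi(u')-\bar W'(u')\otimes\rho=q^{-1}\sum_{r\in I_q}W^\pi(u',r)\otimes(\delta_{\xi(r)}-\rho).
\]
The summands are independent, centred and bounded, so $\EE_\xi\|Y\|^4\le Cq^{-2}$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
h\big(g^\pi_\xi(u')\big)=b'(u')+q^{-1/2}\big(X'(u',\xi)+e\big),\qquad X'(u',\xi)=q^{-1/2}\sum_{r\in I_q}A^\pi(u',r,\xi(r)).
\end{equation}
Here $|e|\le\sqrt q\,\|Y\|\,\varpi(\|Y\|)$, where $\varpi$ is a bounded modulus of continuity for $Dh$. By the Cauchy--Schwarz inequality, $\EE_\xi e^2\to0$ as $q\to\infty$, uniformly in $u'$ and $\pi$. Also $\EE_\xi X'=0$ and $\EE_\xi (X')^2\le C$. The same expansion holds for $\bW$ with the diagonal coupling.

Any nonnegative function $\lambda(p,\xi)$ defines a test, with one entry $(\gamma,\xi,\rho^{\otimes q}(\xi)\lambda(\cdot,\xi))$ for each pattern $\xi$. Its energy is
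\[
E'(\pi)=\int\EE_\xi\big[\lambda(p(u),\xi)\,h(g^\pi_\xi(u'))\big]\,\pi(du,du').
\]
Take $\lambda\equiv1$ and let $q\to\infty$. Lemma \ref{lem:test} and \eqref{eq:taylor} give $\int b'\ge\int b$. Exchanging the two kernels, we conclude that
\begin{equation}\label{eq:means}
\int_0^1b'(u')\,du'=\int_0^1b(u)\,du .
\end{equation}

\emph{Step 2: a test correlated with $\bW$.} Let $b^q(p)$ and $A^q(p,r,\zeta)$ be the averages of $b$ and $A$ over the classes. Viewed as step functions, they converge in $L^2$ to $b$ and $A$. Put
\[
X(p,\xi)=q^{-1/2}\sum_{r\in I_q}A^q(p,r,\xi(r)).
\]
Then $\EE_\xi X=0$ and $\EE_\xi X^4\le C$. By independence,
\begin{equation}\label{eq:cov}
\EE_\xi\big[X(p,\xi)X'(u',\xi)\big]=\int\sum_\zeta\rho(\zeta)A^q(p,p(v),\zeta)A'(u',v',\zeta)\,\pi(dv,dv').
\end{equation}
For $K\ge1$, let $X_K=X\one\{|X|\le K\}-\EE_\xi[X\one\{|X|\le K\}]$. It is centred, $|X_K|\le2K$, and $\EE_\xi(X_K-X)^2\le C/K^2$. With $K_1=2K+\sup|h|$, we choose
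\[
\lambda(p,\xi)=K_1+q^{-1/2}b^q(p)+X_K(p,\xi)\ge0 .
\]
By \eqref{eq:taylor},
\[
\sqrt q\,\EE_\xi\big[\lambda(p,\xi)h(g_\xi^\pi(u'))\big]=\sqrt q\,K_1b'(u')+b^q(p)b'(u')+\EE_\xi[X_KX']+\EE_\xi[\lambda e].
\]
Integrating, and using \eqref{eq:cov}, we obtain
\begin{align*}
\sqrt q\,E'(\pi)&=\sqrt q\,K_1\int b'+\langle F,F'\rangle_\pi+O(1/K)+o(1),\\
\sqrt q\,E&=\sqrt q\,K_1\int b+\|F\|_2^2+O(1/K)+o(1).
\end{align*}
The terms $O(1/K)$ are uniform in $q$ and $\pi$. For fixed $K$, the terms $o(1)$ vanish as $q\to\infty$, uniformly in $\pi$. The two leading terms agree, by \eqref{eq:means}.

Now take any finite list of pairs $(\gamma,\rho)$, and concatenate the corresponding tests. Let $F$ and $F'$ denote the resulting vectors of functions, with inner products summed over the list. Apply Lemma \ref{lem:test}, let $q\to\infty$, and then let $K\to\infty$. This gives $\sup_{\pi}\langle F,F'\rangle_\pi\ge\|F\|_2^2$. Exchanging the kernels shows that the same supremum is at least $\|F'\|_2^2$. Hence
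\begin{equation}\label{eq:overlay}
\inf_{\pi\in\cC}\|F-F'\|_\pi^2=\|F\|_2^2+\|F'\|_2^2-2\sup_{\pi\in\cC}\langle F,F'\rangle_\pi=0 .
\end{equation}

\emph{Step 3: inversion of $\Theta$.} For $m\ge1$, the set $Z_m=\{(\bar w,w):w\le m\bar w\}$ is compact. By Markov's inequality, $(\bar W(u),W(u,v))\in Z_m$ outside a set of $(u,v)$ of measure at most $|\Gamma_E|/m$. The same holds for $W'$.

Fix $\epsilon>0$. The pairs of points of $Z_m$ with $\|w-w'\|\ge\epsilon$ form a compact set. By Hypothesis \ref{hyp:sep}, each such pair is separated by some $\Theta_{\gamma,\rho,\zeta}$. By continuity we may take $\rho$ of full support. Compactness gives a finite list of pairs $(\gamma,\rho)$ and an $\eta>0$ such that, on this set,
\[
\sum_{(\gamma,\rho)}\sum_\zeta\rho(\zeta)\big|\Theta_{\gamma,\rho,\zeta}(\bar w,w)-\Theta_{\gamma,\rho,\zeta}(\bar w',w')\big|^2\ge\eta .
\]
For this list and every $\pi\in\cC$,
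\[
\iint\|W(u,v)-W'(u',v')\|\,d\pi\,d\pi\le\epsilon+4|\Gamma_E|/m+2\eta^{-1}\|F-F'\|_\pi^2 .
\]
Take the infimum over $\pi$ and use \eqref{eq:overlay}. Since $\epsilon$ and $m$ are arbitrary, \eqref{eq:equiv} follows.
\end{proof}

\subsection{Generic Rates}

\begin{proof}[Proof of Proposition \ref{prop:generic}]
Let $k=|\Gamma_E|$. We may assume that $k\ge2$, since otherwise there is nothing to separate. Fix a cycle $\gamma$, a state $\zeta$, and $m=3k$ distinct laws $\rho_1,\dots,\rho_m\in\cP(\Gamma)$ of full support. Write $h=h_\gamma$. Let $\Omega$ be the compact set of triples $(\bar w,\bar w',e)$, where $\bar w,\bar w'\in\cP(\Gamma_E)$ and $e\in\mathbb R^{\Gamma_E}$ is a unit vector with sum zero. Consider the condition that neither of the vectors
\begin{equation}\label{eq:vectors}
\Big(\int_0^1Dh\big(((1-s)\bar w+s\bar w')\otimes\rho_i\big)[e\otimes\rho_i]\,ds\Big)_{i\le m},\qquad
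\Big(Dh(\bar w\otimes\rho_i)\big[e\otimes(\delta_\zeta-\rho_i)\big]\Big)_{i\le m}
\end{equation}
vanishes anywhere on $\Omega$. This condition is open in $C^1$, by compactness.

It also implies Hypothesis \ref{hyp:sep}. If $\bar w\ne\bar w'$, take $e$ proportional to $\bar w'-\bar w$; the first vector shows that $h(\bar w\otimes\rho_i)\ne h(\bar w'\otimes\rho_i)$ for some $i$. If $\bar w=\bar w'$ and $w\ne w'$, take $e$ proportional to $w-w'$ in the second vector.

For density we may start from smooth rates. The sets $\{\bar w\otimes\rho_i:\bar w\in\cP(\Gamma_E)\}$, $i\le m$, are compact and disjoint. Choose smooth functions $\chi_i$ that equal $1$ near the $i$-th set and $0$ near the others. Multiply one of the rates in $\gamma$ by $\exp\sum_i\chi_i(g)\langle a_i,g\rangle$, where each $a_i$ lies in the unit ball of $\mathbb R^{\Gamma_E\times\Gamma}$. This adds $\langle a_i,e\otimes\rho_i\rangle$ and $\langle a_i,e\otimes(\delta_\zeta-\rho_i)\rangle$ to the $i$-th coordinates in \eqref{eq:vectors}. The norms of $e\otimes\rho_i$ and $e\otimes(\delta_\zeta-\rho_i)$ are bounded away from zero.

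Cover $\Omega$ by $O(\epsilon^{-3(k-1)})$ balls of radius $\epsilon$. The vectors \eqref{eq:vectors} are Lipschitz on $\Omega$, uniformly in the $a_i$. So if a given one of them vanishes somewhere in a given ball, then each $a_i$ lies in a slab of width $O(\epsilon)$. The set of bad $(a_1,\dots,a_m)$ therefore has volume $O(\epsilon^{m-3(k-1)})=O(\epsilon^3)$ for every $\epsilon$, and is a null set. Hence arbitrarily small perturbations satisfy the condition.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AAPR} A. Agazzi, L. Andreis, R. I. A. Patterson and D. R. M. Renger, Large deviations for Markov jump processes with uniformly diminishing rates, \emph{Stochastic Process. Appl.} 152 (2022), 533--559.
\bibitem{AHR} S. Athreya, F. den Hollander and A. R\"ollin, Co-evolving vertex and edge dynamics in dense graphs, preprint (2025).
\bibitem{AM} D. Avitabile and J. MacLaurin, McKean-Vlasov equations for large networks of neurons with adaptive asymmetric edges, arXiv:2606.21394.
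\bibitem{BBHM} S. Baldassarri, P. Braunsteins, F. den Hollander and M. Mandjes, Infection models on dense dynamic random graphs, arXiv:2602.14562.
\bibitem{BW} E. Bayraktar and R. Wu, Mean field interaction on random graphs with dynamically changing multi-color edges, \emph{Stochastic Process. Appl.} 141 (2021), 197--244.
\bibitem{BCCZ} C. Borgs, J. T. Chayes, H. Cohn and Y. Zhao, An $L^p$ theory of sparse graph convergence II: LD convergence, quotients and right convergence, \emph{Ann. Probab.} 46 (2018), 337--396.
\bibitem{BCLSV} C. Borgs, J. T. Chayes, L. Lov\'asz, V. T. S\'os and K. Vesztergombi, Convergent sequences of dense graphs II. Multiway cuts and statistical physics, \emph{Ann. of Math.} 176 (2012), 151--219.
\bibitem{BHM} P. Braunsteins, F. den Hollander and M. Mandjes, A sample-path large deviation principle for dynamic Erd\H{o}s--R\'enyi random graphs, \emph{Ann. Appl. Probab.} 33 (2023), 3278--3320.
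\bibitem{Bre} P. Br\'emaud, \emph{Point Processes and Queues: Martingale Dynamics}, Springer, 1981.
\bibitem{CD} L.-P. Chaintron and A. Diez, Mean-field limits \`a la Tanaka and large deviations for particle systems with network interactions, arXiv:2510.04894.
\bibitem{CDG} F. Coppini, H. Dietert and G. Giacomin, A law of large numbers and large deviations for interacting diffusions on Erd\H{o}s--R\'enyi graphs, \emph{Stoch. Dyn.} 20 (2020), 2050010.
\bibitem{DPH} P. Dai Pra and F. den Hollander, McKean--Vlasov limit for interacting random processes in random media, \emph{J. Stat. Phys.} 84 (1996), 735--772.
\bibitem{DG} D. A. Dawson and J. G\"artner, Large deviations from the McKean--Vlasov limit for weakly interacting diffusions, \emph{Stochastics} 20 (1987), 247--308.
\bibitem{DGL} S. Delattre, G. Giacomin and E. Lu\c{c}on, A note on dynamical models on random graphs and Fokker--Planck equations, \emph{J. Stat. Phys.} 165 (2016), 785--798.
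\bibitem{DZ} A. Dembo and O. Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed., Springer, 1998.
\bibitem{DM} P. Dupuis and G. S. Medvedev, The large deviation principle for interacting dynamical systems on random graphs, \emph{Comm. Math. Phys.} 390 (2022), 545--575.
\bibitem{FZ} N. Fournier and D. Zhou, Mean-field theory via dissociated arrays for particle systems interacting through noisy weights, arXiv:2606.12135.
\bibitem{FK} A. Frieze and R. Kannan, Quick approximation to matrices and applications, \emph{Combinatorica} 19 (1999), 175--220.
\bibitem{JM} J. Jacod and J. M\'emin, Sur un type de convergence interm\'ediaire entre la convergence en loi et la convergence en probabilit\'e, \emph{S\'eminaire de Probabilit\'es XV}, Lecture Notes in Math. 850, Springer, 1981, 529--546.
\bibitem{Lov} L. Lov\'asz, \emph{Large Networks and Graph Limits}, American Mathematical Society, 2012.
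\bibitem{LS} L. Lov\'asz and B. Szegedy, Szemer\'edi's lemma for the analyst, \emph{Geom. Funct. Anal.} 17 (2007), 252--270.
\bibitem{Mac} J. MacLaurin, The kinetic limit of jump-Markov processes on adaptive stochastic networks, arXiv:2411.09260.
\bibitem{McD} C. McDiarmid, On the method of bounded differences, \emph{Surveys in Combinatorics 1989}, Cambridge University Press, 148--188.
\bibitem{OR} R. I. Oliveira and G. Reis, Interacting diffusions on random graphs with diverging average degrees: hydrodynamics and large deviations, \emph{J. Stat. Phys.} 176 (2019), 1057--1087.
\bibitem{Zhou} D. Zhou, Non-exchangeable mean-field theory for adaptive weights: propagation of chaos and graphon sampling lemma, arXiv:2506.13587.
\bibitem{Zucal} G. Zucal, Probability graphons: the right convergence point of view, arXiv:2407.05998.
\end{thebibliography}

\end{document}
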